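# Image Response Regression with More Active Covariates than Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory for image response regression needs more subjects than active covariates, however many voxels an image has. We show that this requirement can be dropped when the aim is to locate the activation regions, and we determine what replaces it. Suppose that $J$ covariates act on images with $V$ voxels, that their effects jump at the boundaries of their regions, and that these boundaries are in general position. All covariates may be active, and all regions may overlap. For piecewise constant effects on polytopes, and $J$ at most polynomial in $V$, the number of subjects needed to locate most regions to within a bounded number of voxels is of exact order $1+J/V$. For piecewise smooth effects on $D$-dimensional regions with boundaries of smoothness $\gamma$, it is $1+J/V^{1-(D-1)/(D\gamma)}$ up to logarithmic factors, and this is attained in polynomial time. With a fixed number $N\ge2$ of subjects, polytopal regions, and individual deviations as rough as the total covariate signal, consistent selection is possible if and only if $J=o(V^{(N-1)/(N+1)})$. In contrast, estimating the values of piecewise smooth effects needs order $J$ subjects, up to a logarithm.

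## 1 Introduction

Imaging studies ask where in an image each covariate acts. In imaging genetics, thousands of variants may each affect some part of the brain, and there may be far fewer subjects than that. What such a study has in abundance is voxels. Zhang, Li, Sripada and Kang (2020) proposed to treat voxels as the effective samples, and fitted a spatially varying coefficient model by neural networks whose input is the spatial coordinate. Their theory keeps the number $J$ of covariates fixed. Their algorithm starts from a voxelwise fit that needs more than $J$ subjects, and their bounds for $N$ subjects contain a term $1/N$ that no number $V$ of voxels reduces. They leave growing $J$ open. This suggests a test of their proposal. Ordinary regression with $N$ observations can handle about $N$ active covariates. If voxels are samples, can $N$ images handle about $NV$?

There are two obstacles. First, each voxel gives $N$ equations in $J$ unknowns, all of which may be nonzero. Second, smoothing does not add equations, since every voxel has the same design matrix. Three lines of research bear on the problem.

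The first studies functional and image responses directly. Zhu, Fan and Kong (2014) allow jump discontinuities with a fixed number of covariates. Barber, Reimherr and Schill (2017), Fan and Reimherr (2017) and Li, Wang and Wang (2021) allow very many covariates, provided that the number of active ones is small compared with $N$.

The second recovers a support shared by many sparse vectors (Jin and Rao, 2013). This can be done with fewer measurements than active variables, by using second moments (Pal and Vaidyanathan, 2015; Ramesh, Murthy and Tyagi, 2019). It identifies which variables are active, but not where each of them acts.

The third is underdetermined source separation. Bofill and Zibulevsky (2001) and Yilmaz and Rickard (2004) separate more sources than sensors by finding transform coefficients in which one source dominates. We borrow this idea. Donoho and Kutyniok (2013) separate pointlike from curvelike structure. McCoy and Tropp (2013) show that convex demixing succeeds when the measurements outnumber the total degrees of freedom. Their components are made incoherent by known random rotations of the whole signal space, which here would be $\mathbb R^V$. Our maps all have the same structure, and differ only through unknown shapes and positions in $\mathbb R^D$.

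In this article, we answer the question affirmatively. The key fact is that a high-order difference of a piecewise smooth map in general position is a nearly isotropic random vector in about $V$ dimensions. Thus the edges of different maps are nearly orthogonal, even when their interiors almost coincide.

We make three contributions. First, we prove that the number of subjects needed for piecewise constant maps on polytopes is of exact order $1+J/V$. The main step is a guarantee for a joint estimator over an arbitrary finite class of networks. Second, we give a polynomial-time method for piecewise smooth maps, and determine up to logarithms how the value of a voxel depends on the smoothness of the boundaries. Third, we find the exact threshold for a fixed number of subjects. To our knowledge, these are the first guarantees for recovering activation regions when the covariates active at a voxel outnumber the subjects.

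Section 2 gives the model and the estimators, Section 3 the theory, and Section 4 a discussion. The proofs are in the Supplementary Materials at the end.

## 2 Model and Estimation

### 2.1 Image response regression with many covariates

Let $D\ge2$, $d=D-1$, $V=n^D$ and $\mathcal S_V=\{1/n,\dots,1\}^D$. We observe $X=(x_{ij})\in\mathbb R^{N\times J}$ and

$$y_i(s)=\sum_{j=1}^J x_{ij}\beta_j(s)+\alpha_i(s)+\epsilon_i(s),\qquad i\le N,\ s\in\mathcal S_V. \tag{1}$$

Here $\beta_j$ is a main effect map, $\alpha_i$ an individual deviation and $\epsilon_i$ measurement error. Write $e_i=\alpha_i+\epsilon_i$, let $x_i$ and $X_j$ be the rows and columns of $X$, and let $\Omega_j=\{\beta_j\ne0\}$. Throughout, $X$, $(\beta_j)_j$ and $(e_i)_i$ are mutually independent. The $\alpha_i$ may be deterministic.

For an estimate of $\operatorname{sign}\beta_j$, let $\mathrm{err}_j$ be the fraction of voxels at which it is wrong. The estimate *locates* $\beta_j$ if it is right at every voxel farther than $C_*/n$ from $\partial\Omega_j$. Here $C_*$ is a sufficiently large constant that depends only on the function class. In the classes below, locating implies $\mathrm{err}_j\le C/n$.

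### 2.2 Approximation via neural networks

Let $\partial_kf(s)=f(s+\iota_k/n)-f(s)$, where $\iota_k$ is the $k$th unit vector. Define the edge transform and the roughness of an image by

$$\mathcal Lf=n^{-d/2}\big(\partial_k^Df(s)\big)_{k,s},\qquad \mathcal E(f)=n^{-d}\sum_{k,s}\{\partial_kf(s)\}^2,$$

using all differences that fit in the grid. Norms of arrays are Euclidean unless marked otherwise, and $\|\mathcal Lf\|^2\le C\mathcal E(f)$.

Let $\mathcal G$ be a finite set of at least two images. For example, the outputs of a network architecture with $M$ weights of $O(\log V)$ bits each have $\log|\mathcal G|\le CM\log V$. Given $\zeta>0$, the *joint estimator* $(\hat\beta_j)_j$ solves

$$\min_{g_1,\dots,g_J\in\mathcal G}\sum_j\|\mathcal Lg_j\|^2\quad\text{subject to}\quad\sum_i\Big\|\mathcal L\Big(y_i-\sum_jx_{ij}g_j\Big)\Big\|^2\le\sqrt\zeta\,NJ. \tag{2}$$

### 2.3 Estimation algorithm

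Our other estimators run a mass univariate analysis on edge templates instead of voxels. Such templates are familiar from edge detection (Donoho, 1999; Arias-Castro, Donoho and Huo, 2005). Let $\rho$ be a lower bound on the nonzero effects, and let $\gamma\in(1,\infty]$ be the boundary smoothness, as defined in Section 3.1.

Fix a finitely supported $H:\mathbb Z\to\mathbb R$ that is orthogonal to all polynomials of degree at most $D-2$ and satisfies

$$\|H-1_{\{-3,\dots,3\}}\|_\infty\le\rho^2/20. \tag{3}$$

To obtain one, subtract from the indicator its projection onto these polynomials in $\ell^2\{-T,\dots,T\}$. The projection has supremum norm $O(T^{-1/2})$, so a large constant $T$ suffices.

A *template* $\phi$ consists of an axis $k$, a window and a polynomial $p$. Write $s=(s',s_k)$. The window is a cube $\|s'-z'\|_\infty\le r$ with $z'\in[1/5,4/5]^d$, and $U$ is its set of grid points. The centre of the template is $z=(z',p(z'))$, and its response to an image is

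$$\phi(f)=\frac1{|U|}\sum_{s'\in U}\sum_{m\in\mathbb Z}H\big(m-\lfloor np(s')\rfloor\big)\,\partial_kf(s',m/n). \tag{4}$$

The dictionary $\Phi$ uses every axis and is built as follows.

- For $\gamma=\infty$, $r$ is a small constant, $z'\in r\mathbb Z^d$, and $p(s')=a_0+a^\top(s'-z')$. Split the coefficient range $[1/5,4/5]\times[-2,2]^d$ into congruent boxes with sides of order $1/n$ and at most $1/(Dn)$. Draw one coefficient vector uniformly from each box, independently of the data. Then $|\Phi|\le CV$.
- For $\gamma<\infty$, $r$ is a small multiple of $n^{-1/\gamma}$, and $z'$ is any grid point. The polynomial has degree below $\gamma$, $p(z')\in[1/5,4/5]$, and coefficients bounded by a large constant. The coefficients range over a $c/n$-net. Then $|\Phi|\le V^C$.

In Step 1, we compute $Z_\phi=(\phi(y_1),\dots,\phi(y_N))^\top$ for every template.

In Step 2, we select templates for each covariate $j$, by one of two rules. The *scan* uses the covariance matrix $\Sigma$ of $x_i$. It computes $\hat b=N^{-1}(\Sigma^{-1}X^\top Z_\phi)_j$, and selects $\phi$ if $|\hat b|\ge\rho/2$. The *residual scan* computes $\hat b=X_j^\top Z_\phi/\|X_j\|^2$, and selects $\phi$ if

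$$|\hat b|\ge\rho/2\quad\text{and}\quad\|Z_\phi-\hat bX_j\|\le\tau:=V^{-1/(N+1)}.$$

In both cases the template receives the sign $\varsigma_\phi=\operatorname{sign}\hat b$.

In Step 3, we assemble the selected templates into a sign map, by intersecting half-spaces or by a graph search. The rule is given in the proof of Lemma 3. All three steps take polynomial time.

## 3 Theory

### 3.1 Function class

Fix $\rho\in(0,1)$ and an integer $Q\ge2D$.

**Definition 1 (Piecewise smooth maps).** A map belongs to $\mathcal F_\gamma$ if $\beta=g1_\Omega$, where $\Omega\subset[1/4,3/4]^D$, the function $g$ satisfies $\rho\le|g|\le1/\rho$ and $|g(s)-g(\tilde s)|\le\|s-\tilde s\|^{1/2}/\rho$ on $\Omega$, and the following holds.

(a) For $\gamma=\infty$, $\Omega$ is a union of closed convex polytopes, called pieces, at mutual distance at least $\rho$. Each piece has at most $Q$ facets and contains a ball of radius $\rho$. Each facet contains a $d$-dimensional disc of radius $\rho$.

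(b) For $1<\gamma<\infty$, $\Omega=\{F\ge0\}$, where $F:\mathbb R^D\to\mathbb R$ has Hölder norm $\|F\|_{C^\gamma}\le1/\rho$ and $|F|+\|\nabla F\|\ge\rho$.

Let $\mathcal F_\infty^0$ consist of the maps in $\mathcal F_\infty$ that are constant on each piece.

Polytopal regions and a gap between zero and the weakest effect are also assumed by Zhang et al. (2020). The separation in (a) concerns the pieces of a single map; regions of different maps may overlap freely. Part (b) allows holes and several components. Put

$$V_\gamma=V^{1-(D-1)/(D\gamma)},\qquad V_\infty=V.$$

### 3.2 Regularity conditions

**Assumption 1 (Diffuse edges).** The maps are independent, $\mathcal E(\beta_j)\le C_0$ almost surely, and $\mathrm E\langle w,\mathcal L\beta_j\rangle^2\le C_0\|w\|^2/V$ for every array $w$.

**Assumption 2 (Gaussian design).** The $x_{ij}$ are independent standard normal variables.

The laws of the maps are unknown and may differ. Assumption 1 follows from general position.

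**Lemma 1.** *Let $b$ be bounded and compactly supported, with $\int|b(s+u)-b(s)|^2ds\le C\|u\|$ for all $u$. Let $\beta(s)=b(\lambda R(s-t))$, where $(\lambda,R,t)$ has a bounded density on $[1,2]\times SO(D)\times\mathbb R^D$. Then, for every $k$ and every finitely supported $w$ on $n^{-1}\mathbb Z^D$,*

$$\mathrm E\Big\{\sum_sw(s)\,\partial_k^D\beta(s)\Big\}^2\le C\|w\|^2/n. \tag{5}$$

*In particular, independent maps of this form that lie in $\mathcal F_\gamma$ satisfy Assumption 1.*

One may therefore start from any configuration, even $J$ copies of one region, and perturb the size, orientation and position of each map by a small fixed amount. Some such condition is needed. If $\beta_j=\pm1_\Omega$ for one common region, the data reduce to $N$ noisy linear combinations of $J$ signs.

We measure the nuisance by $J_0=\max_i\mathrm E\,\mathcal E(e_i)$. If $e_i(s)$ has bounded second moments, then $J_0\le Cn$, with no smoothness or independence required. The total signal $\sum_jx_{ij}\beta_j$ has expected roughness at most $C_0J$ under Assumptions 1 and 2. So $J_0\asymp J$ permits individual deviations that consist of $J$ further unmeasured covariates.

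Below, $n$ is sufficiently large, and $C,c$ depend only on $D,Q,\rho,\gamma$ and the constants in the hypotheses. In lower bounds, $\rho$ is sufficiently small and $C_0$ sufficiently large.

### 3.3 Error bounds and consistency

We begin with the joint estimator, which needs no assumption on the shapes beyond Assumption 1 and approximability.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $J_0\le\zeta J$, and almost surely each $\beta_j$ has some $g\in\mathcal G$ with $\|\mathcal L(g-\beta_j)\|^2\le\zeta$. For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if $\zeta\le1/C_\eta$ and*

$$N\ge C_\eta\Big(1+\frac JV\Big)\frac{\log|\mathcal G|}{\log(1/\zeta)},$$

*then with probability at least $1-\eta$ the estimator (2) satisfies $J^{-1}\sum_j\|\mathcal L(\hat\beta_j-\beta_j)\|^2\le\eta$.*

*If the maps and the elements of $\mathcal G$ are integer valued and vanish outside $[1/4,3/4]^D$, then on this event $J^{-1}\sum_j\mathrm{err}_j\le\eta$.*

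When $\zeta$ is a negative power of $V$ and the networks have $M$ weights, the condition is $N\ge CM(1+J/V)$. For $J\ge V$, it says that the number $NV$ of voxel measurements exceeds a constant multiple of the total number $JM$ of weights.

Next, we locate all maps at once in polynomial time. The covariates may now be discrete and correlated, as genotypes are.

**Theorem 2.** *Suppose the maps lie in $\mathcal F_\gamma$ and satisfy Assumption 1. Let the $x_i$ be i.i.d. centred vectors with bounded sub-Gaussian norm and known covariance $\Sigma\succeq cI$. Let the $e_i$ be independent, and let each $e_i(s)$ have bounded sub-Gaussian norm. If*

$$N\ge C\Big\{\log(JV)+\frac J{V_\gamma}\Big\}\log(JV),$$

*then the scan locates all $J$ maps with probability at least $1-1/(JV)$.*

For three-dimensional images with twice differentiable boundaries, $V_\gamma=V^{2/3}$. The next result shows that this dependence on $\gamma$ is unavoidable. Put $h_\infty(\delta)=\log(1/\delta)$, and $h_\gamma(\delta)=\delta^{-d/\gamma}$ for finite $\gamma$.

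**Theorem 3.** *Suppose Assumption 2 holds, $\alpha_i=0$, and the $\epsilon_i(s)$ are independent standard normal variables.*

*(a) For $1/n\le\delta\le c$, there is a law of $\{0,1\}$-valued maps in $\mathcal F_\gamma$, satisfying Assumption 1, under which every estimator has*

$$\frac1J\sum_j\mathrm P(\mathrm{err}_j\le\delta)\le\frac{C}{h_\gamma(\delta)}\Big\{1+\frac{NV\log(1+J)}J\Big\}.$$

*(b) If $N\log(1+JV)\le J$, there is a law of maps in $\mathcal F_\gamma$, satisfying Assumption 1, under which every estimator has $(JV)^{-1}\sum_j\mathrm E\|\hat\beta_j-\beta_j\|^2\ge c$.*

Taking $\delta=C/n$ in (a) shows that locating half of the maps requires $N\log(1+J)\ge cJ/V_\gamma$. Theorem 2 is therefore optimal up to logarithms. Part (b) separates selection from estimation. Zhang et al. (2020) deduce their sign error bound from a squared error bound, and no argument of that kind can cover the present regime.

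We next hold the number of subjects fixed.

**Theorem 4.** *Fix $N\ge2$ and put $J_*=V^{(N-1)/(N+1)}$. Suppose the maps lie in $\mathcal F_\infty$, and Assumptions 1 and 2 hold.*

*(a) If $J+J_0=o(J_*)$, the residual scan locates $\beta_j$ with probability tending to one, uniformly in $j$.*

*(b) If $J\ge c_1J_*$ for some $c_1>0$, there is a law of the maps and of the $e_i$, with $J_0\le J$, under which every estimator has $J^{-1}\sum_j\mathrm E\,\mathrm{err}_j\ge c_2$. Here $c_2>0$ does not depend on $V$.*

Over the class $J_0\le J$, consistent selection is thus possible exactly when $J=o(J_*)$. Part (a) also covers errors of bounded variance whenever $(N-1)/(N+1)>1/D$. In three dimensions, three subjects then suffice for $o(\sqrt V)$ active covariates.

Finally, we combine these results into an exact order.

**Corollary 5.** *Let $J\le V^A$ for a fixed $A$. Consider all models with maps in $\mathcal F_\infty^0$, Assumptions 1 and 2, and $\mathrm E\,e_i(s)^2\le C_0$. Let $N^*$ be the least $N$ for which some estimator locates an expected fraction at least $0.9$ of the maps in each of these models. Then*

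$$c\,(1+J/V)\le N^*\le C\,(1+J/V).$$

No logarithm appears on either side. In this class the effective sample size is $NV$, and a bounded number of subjects suffices for as many active covariates as there are voxels.

## 4 Discussion

Voxels do act as samples for the purpose of finding where covariates act. One image is worth $V$ observations for polytopal regions and $V_\gamma$ for curved ones, up to logarithms in the piecewise smooth case. The gain comes from the edges, and it does not extend to effect sizes inside the regions.

The results are theoretical, and they need edges that are sharp at the voxel scale and aligned across subjects. Presmoothing or poor registration would reduce the usable resolution. Effects that all follow the same anatomical boundaries violate Assumption 1. Theorem 1 concerns a global solution of (2), and says nothing about stochastic gradient descent.

Two questions remain open. We do not know whether Corollary 5 can be attained in polynomial time without logarithmic losses. For curved boundaries, Theorem 3 rules out voxel-level accuracy below the threshold, but does not decide when a coarser consistent estimate exists.

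## Supplementary Materials

### S1 Proof of Lemma 1

Averaging $\int|e^{2\pi iu^\top\xi}-1|^2|\hat b(\xi)|^2d\xi\le C\|u\|$ over $\|u\|\le1/a$ gives $\int_{\|\xi\|\ge a}|\hat b|^2\le C/a$ for all $a>0$. In polar coordinates,

$$\int_1^2\!\!\int|\hat b(R\xi/\lambda)|^2\,dR\,d\lambda\le C\|\xi\|^{-D}\int_{\|\omega\|\ge\|\xi\|/2}|\hat b(\omega)|^2d\omega\le C\|\xi\|^{-D-1}.$$

This is a form of the classical average decay of Fourier transforms (see Brandolini, Hofmann and Iosevich, 2003).

Let $\hat w(\xi)=\sum_sw(s)e^{2\pi i\xi^\top s}$. Bound the density of $(\lambda,R,t)$ by a constant and apply Plancherel's theorem in $t$. The left side of (5) is then at most

$$C\int_{\mathbb R^D}|\hat w(\xi)|^2\,|\sin(\pi\xi_k/n)|^{2D}\,\|\xi\|^{-D-1}d\xi.$$

The first two factors are $n\mathbb Z^D$-periodic. For $\xi\in[-n/2,n/2]^D$, since $2D\ge D+1$,

$$|\sin(\pi\xi_k/n)|^{2D}\sum_{q\in\mathbb Z^D}\|\xi+nq\|^{-D-1}\le Cn^{-D-1}.$$

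The integral of $|\hat w|^2$ over this cube is $n^D\|w\|^2$, which proves (5).

For a map in $\mathcal F_\gamma$, the $\delta$-neighbourhood of $\partial\Omega$ has volume $O(\delta)$. Together with the Hölder bound on $g$, this gives the hypothesis on $b$ and also $\mathcal E(\beta)\le C$. Summing (5) over $k$ and dividing by $n^d$ gives Assumption 1. ∎

We also use (5) for the indicator of a random half-space, with $w$ supported in a fixed ball. It holds whenever the unit normal and the offset have a bounded density on a bounded set. To see this, let $b$ be the indicator of $[0,a]\times[-a,a]^d$ for a large constant $a$, let $\lambda$ and $R$ be uniform, and let $t$ be uniform on a large ball. On the fixed ball, $\beta$ is then the indicator of a half-space whose normal and offset have a density bounded below on the required set.

### S2 Templates and reconstruction

**Lemma 2.** *Every template satisfies $|\phi(f)|\le C\|f\|_\infty$ and $\phi(f)=\langle w_\phi,\mathcal Lf\rangle$, where $\|w_\phi\|^2\le CV/V_\gamma$. Hence $\mathrm E\{\phi(\beta_j)^2\mid\Phi\}\le C/V_\gamma$ under Assumption 1. For $\gamma=\infty$ and every fixed image $f$,*

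$$\mathrm E\sum_{\phi\in\Phi}\phi(f)^2\le C\mathcal E(f). \tag{6}$$

*Proof.* The first bound is immediate. By its vanishing moments, $H$ is the $(D-1)$th difference of a finitely supported sequence $u$. Summation by parts in (4) gives $w_\phi$ with $\|w_\phi\|^2\le Cn^d/|U|$, and $n|U|\asymp V_\gamma$.

For (6), fix the axis and the window, and draw $(a_0,a)$ uniformly from the whole coefficient range. Let $\chi=1\{s_k>p(s')\}$. Then $\partial_k\chi(s',m/n)=1\{m=\lfloor np(s')\rfloor\}$. Along each line, the weights in (4) are therefore $H*\partial_k\chi=u*\partial_k^D\chi$. It follows that $\phi(f)=\sum_sw(s)\partial_k^D\chi(s)$, where

$$w(s',m'/n)=\frac{1_U(s')}{|U|}\sum_mu(m-m')\,\partial_kf(s',m/n),$$

and differences outside the grid are set to zero. This $w$ does not depend on $p$, and $\|w\|^2\le Cn^{-d}\mathcal E(f)$. The half-space form of (5) gives $\mathrm E\phi(f)^2\le C\mathcal E(f)/V$. The dictionary draws one point from each of $O(V)$ congruent boxes, for a bounded number of axes and windows, so (6) follows. ∎

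Call a signed set of selected templates *faithful* for $\beta$ if

(i) every selected template has $\varsigma_\phi\phi(\beta)\ge\rho/4$, and

(ii) every template with $|\phi(\beta)|\ge3\rho/4$ is selected.

If each $\phi(\beta)$ is estimated to within $\rho/4$, then thresholding at $\rho/2$ gives a faithful set.

**Lemma 3.** *There is a polynomial-time rule that locates any $\beta\in\mathcal F_\gamma$ from any faithful set.*

*Proof.* We start with three observations.

First, a template reads only voxels within $Cr$ of its centre. For small $r$, the function $g$ has one sign $\sigma$ there, and when $\gamma=\infty$ only one piece is met. In the inner sum of (4), a step entering $\Omega$ contributes $gH$, a step leaving it contributes $-gH$, and all other steps together contribute $O(n^{-1/2})$. Each line contributes $O(1)$.

Second, suppose that the only boundary a template meets is a graph over its window, within $2/n$ of $p$. Every line then crosses it once, at an argument of $H$ in $\{-3,\dots,3\}$. By (3), $|\phi(\beta)|\ge3\rho/4$, so the template is selected.

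Third, we use an inequality of Remez type. Suppose a polynomial of bounded degree is at most $\delta$ in absolute value on a fixed positive fraction of $U$. Then it is $O(\delta)$ on the window, and its gradient is $O(\delta/r)$. Otherwise, after rescaling the window, a sequence of polynomials of unit norm would converge to a nonzero polynomial whose zero set has positive measure.

*Polytopes.* Write a piece as $\{\min_qF_q\ge0\}$, where the $F_q$ are affine with unit gradients and correspond to its facets. Let $o$ be the centre of a ball of radius $\rho$ in the piece.

The cone from $o$ over the disc in facet $q$ contains a half-ball of radius $c$ about the centre $v_q$ of that disc. By convexity, for any $v$ in the facet and $\theta\in(0,1]$, the piece agrees with $\{F_q\ge0\}$ on the ball of radius $c\theta$ about $(1-\theta)v+\theta v_q$. Take $\theta=Cr$, and choose the axis in which $\nabla F_q$ is largest. By the second observation, every point of facet $q$ is within $Cr$ of the centre of a selected template that meets no other facet.

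Conversely, consider a selected template with $\varsigma_\phi\sigma=1$. Each line enters the piece at most once and leaves it at most once. By (3), a line contributes at most $\rho/8$ to the average $\varsigma_\phi\phi(\beta)$, unless it enters within $C/n$ of the graph of $p$. By (i), a fixed fraction of the lines enter in this way. A fixed fraction then do so at a step where the same $F_q$ changes from negative to nonnegative.

Thus $\nu_k>0$, where $\nu=\nabla F_q$. By the third observation, the affine function $F_q(s',p(s'))$ is $O(1/n)$ on $[0,1]^d$, and so is its gradient. Since $\|\nu\|=1$ and the slopes of $p$ are bounded, $\nu_k\ge c$. Moreover,

$$F_q(s)=\nu_k\{s_k-p(s')\}+O(1/n).$$

The case $\varsigma_\phi\sigma=-1$ is the same with leaving steps. In both cases, the half-space $\{\varsigma_\phi\sigma(s_k-p(s'))\ge0\}$ agrees with $\{F_q\ge0\}$ on the unit cube outside $\{|F_q|\le C/n\}$. Every facet arises in this way from some selected template.

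Link selected centres that are at distance at most $\rho/2$. The centres lie within $Cr$ of the boundaries and are $Cr$-dense in them, and each piece has a connected boundary. So for small $r$ the clusters correspond exactly to the pieces. For each cluster, let $A^\pm$ be the part of the unit cube in which $\pm\varsigma_\phi\{s_k-p(s')\}\ge0$ for all of its templates. Then

$$\{\min_qF_q>C/n\}\subset A^\sigma\subset\{\min_qF_q\ge-C/n\}.$$

Moving towards $o$ shows that the last set lies within $C/n$ of the piece.

The set $A^{-\sigma}$ is empty. Indeed, it is contained in $\{\max_qF_q\le C/n\}$. But the piece is bounded, so for every $s$ some $q$ has $F_q(s)\ge F_q(o)\ge\rho$. The sum over clusters of $1_{A^+}-1_{A^-}$ therefore locates $\beta$.

*Curved boundaries.* Near any boundary point, the implicit function theorem writes $\partial\Omega$ as a graph of bounded $C^\gamma$ norm over some axis. Its Taylor polynomial is within $Cr^\gamma\le1/n$ of it on a window. By the second observation, every boundary point is within $C/n$ of a selected centre.

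Conversely, take a selected template and put $G(s')=F(s',p(s'))$. By (i), a fixed fraction of its lines cross the boundary, and on these lines $|G|\le C/n$. On the window, $G$ is within $C/n$ of its Taylor polynomial at $z'$. The third observation gives

$$|F(z)|\le C/n,\qquad\|\nabla G(z')\|\le C/(nr)=o(1).$$

As $\|\nabla F(z)\|\ge\rho/2$ and $\nabla p$ is bounded, the derivative $F_k$ of $F$ along axis $k$ satisfies $|F_k(z)|\ge c$.

Each line therefore crosses the boundary at most once, and all crossings have the same direction. Put $\varsigma_0=\sigma\operatorname{sign}F_k(z)$. Since $H\ge-\rho^2/20$, we have $\varsigma_0\phi(\beta)>-\rho/4$, and (i) forces $\varsigma_\phi=\varsigma_0$. Let $z^\pm$ be the voxels nearest to $z\pm C_3\iota_k/n$. For a large constant $C_3$, they lie on opposite sides of the boundary, and

$$\operatorname{sign}\beta(z^+)-\operatorname{sign}\beta(z^-)=\varsigma_\phi. \tag{7}$$

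Mark the voxels within $C_1/n$ of a selected centre, with $C_1$ so large that every voxel within $1/n$ of the boundary is marked. Adjacent unmarked voxels have equal signs, and a corner of the grid has sign zero. Propagate signs from that corner by a graph search, using these equalities and (7). Every sign so assigned is correct. Set the others to zero.

It remains to check which voxels are reached. Call a point *clear* if $|F|\ge C_2/n$. Choose $C_2$ so that all voxels within $2\sqrt D/n$ of a clear point are unmarked, and then choose $C_3$ so that all $z^\pm$ are clear. A path of clear points yields a path of unmarked voxels.

Mollifying $\nabla F$ gives a smooth vector field along which $F$ increases at a rate bounded below near $\{F=0\}$. Its flow pushes any path in $\{F\ne0\}$ with clear endpoints into the clear set. So all clear voxels in one component of $\{F\ne0\}$ are connected in the search. Two components that share a boundary point are connected by (7). Since the cube is connected, every clear voxel is reached. Finally, $|F(s)|\ge c\min\{1,\operatorname{dist}(s,\partial\Omega)\}$, so every voxel farther than $C_*/n$ from the boundary is clear. ∎

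### S3 Proof of Theorem 1

Put $\kappa=1+J/V$. Let $\mathsf B$, $\hat{\mathsf B}$ and $\mathsf B_0$ be the matrices whose rows are the edge transforms of the true maps, of their estimates, and of their approximants in $\mathcal G$. Let $\mathsf E$ have rows $\mathcal Le_i$, and let $s_m(\cdot)$ denote singular values in decreasing order. Assumption 1 gives $\|\mathsf B\|^2\le CJ$ and

$$\mathrm E\sum_ms_m(\mathsf B)^4=\sum_{j,l}\mathrm E\langle\mathcal L\beta_j,\mathcal L\beta_l\rangle^2\le CJ\kappa.$$

Both $\|\mathsf E\|^2$ and $\|X(\mathsf B_0-\mathsf B)\|^2$ have mean at most $C\zeta NJ$. By Markov's inequality, for small $\zeta$ and with probability at least $1-\eta/2$, both are at most $\sqrt\zeta NJ/4$ and

$$\sum_ms_m(\mathsf B)^4\le CJ\kappa/\eta. \tag{8}$$

On this event the approximants are feasible in (2). Hence $\Delta=\hat{\mathsf B}-\mathsf B$ satisfies

$$\|X\Delta\|^2\le3\sqrt\zeta NJ,\qquad\|\mathsf B+\Delta\|^2\le\|\mathsf B\|^2+C\sqrt\zeta J. \tag{9}$$

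Fix maps satisfying (8). Fix also a candidate in $\mathcal G^J$ whose $\Delta$ satisfies the second inequality in (9) and has $\|\Delta\|^2>\eta J$. Then $\|\Delta\|^2\le CJ$, and for small $\zeta$, expanding the square gives $|\langle\mathsf B,\Delta\rangle|\ge\eta J/4$.

We show that $\Delta$ has many large singular values. Let $q$ of them exceed $c_1\eta\sqrt\kappa$. The rank of $\mathsf B$ is at most $\min(J,DV)\le CJ/\kappa$. Von Neumann's trace inequality and the Cauchy–Schwarz inequality give

$$\frac{\eta J}4\le\sum_ms_m(\mathsf B)s_m(\Delta)\le\|\Delta\|\Big\{q\sum_ms_m(\mathsf B)^4\Big\}^{1/4}+c_1\eta\sqrt\kappa\,\sqrt{CJ/\kappa}\,\|\mathsf B\|.$$

For small $c_1$, the last term is at most $\eta J/8$. By (8), $q\ge c\eta^5J/\kappa$.

By rotational invariance of $X$, the variable $\|X\Delta\|^2$ stochastically dominates $c_1^2\eta^2\kappa\,\chi^2_{Nq}$. We have $\mathrm P(\chi^2_m\le\theta m)\le(e\theta)^{m/2}$ for $\theta<1$. So for small $\zeta$, the first inequality in (9) has probability at most

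$$(C\eta^{-7}\sqrt\zeta)^{Nq/2}\le\zeta^{Nq/8}\le\exp\{-c\eta^5NJ\log(1/\zeta)/\kappa\}.$$

A union bound over at most $|\mathcal G|^J$ candidates costs at most $\eta/2$ when $C_\eta$ is large. This proves the first claim.

For the second, take a grid line parallel to the first axis on which $\hat\beta_j-\beta_j$ is not identically zero. The $D$th difference that ends at its first nonzero entry is a nonzero integer. So at most $n^d\|\mathcal L(\hat\beta_j-\beta_j)\|^2$ lines contain an error, and $\mathrm{err}_j\le\|\mathcal L(\hat\beta_j-\beta_j)\|^2$. ∎

### S4 Proof of Theorem 2

Condition on $\Phi$, and put $\ell=\log(JV)$. For each template, the variables $\phi(\beta_l)^2$ are independent and bounded, with means at most $C/V_\gamma$ by Lemma 2. Chernoff's bound and a union bound show that, with probability at least $1-1/(2JV)$,

$$\sum_l\phi(\beta_l)^2\le K:=C(\ell+J/V_\gamma)\quad\text{for all }\phi\in\Phi.$$

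Condition on such maps. The statistic $\hat b$ is the average of the independent variables $(\Sigma^{-1}x_i)_j\,\phi(y_i)$, each with mean $\phi(\beta_j)$. The first factor has bounded sub-Gaussian norm. The second has sub-Gaussian norm at most $C\sqrt K$, because the weights of $\phi$ have bounded $\ell^1$ norm. Bernstein's inequality for subexponential variables (Vershynin, 2018, Section 2.8) gives

$$\mathrm P\{|\hat b-\phi(\beta_j)|>\rho/4\}\le2\exp(-cN/K).$$

When $N\ge CK\ell$, a union bound over the $J|\Phi|$ pairs shows that all selected sets are faithful, except with probability $1/(2JV)$. Apply Lemma 3. ∎

### S5 Proof of Theorem 3

(a) Take i.i.d. $\{0,1\}$-valued maps. Each $y_i(s)$ has second moment at most $1+J$. Independence of the maps and the Gaussian entropy bound give

$$\sum_jI(\beta_j;X,Y)\le I(\beta_1,\dots,\beta_J;Y\mid X)\le\tfrac12NV\log(1+J).$$

Suppose that under the prior, every fixed sign image has error at most $\delta$ with probability at most $\exp\{-ch_\gamma(\delta)\}$. Fano's inequality then gives

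$$\mathrm P(\mathrm{err}_j\le\delta)\le\frac{I(\beta_j;X,Y)+\log2}{ch_\gamma(\delta)},$$

and averaging over $j$ proves the claim.

To construct the prior, place a shape as in Lemma 1, with $\lambda$ and $R$ uniform, and $t$ uniform on a small ball about the centre of the unit cube. Voxel fractions approximate volumes to within $C/n$. So two regions that are within error $\delta$ of the same image have a symmetric difference of volume at most $C\delta$.

For $\gamma=\infty$, let the shape be a small cube centred at the origin. Given $\lambda$ and $R$, the positions with error at most $\delta$ form a set of diameter $C\delta$. Its probability is at most $(C\delta)^D$.

For finite $\gamma$, we use the standard bump construction (Korostelev and Tsybakov, 1993). Take a smooth defining function for a small ball. Choose $m\asymp a^{-d}$ disjoint balls of radius $a$ centred on its boundary. In each, either add a smooth bump of height $ca^\gamma$ or do not. The $C^\gamma$ norm stays bounded, and each bump adds volume of order $a^{\gamma+d}$. The Varshamov–Gilbert bound supplies $e^{cm}$ such shapes whose pairwise symmetric differences have volume at least $ca^\gamma$.

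Let $a^\gamma$ be a large multiple of $\delta$, and choose one of these shapes uniformly. Given the placement, at most one of them is within error $\delta$ of a given image. This has probability at most $\exp(-c\delta^{-d/\gamma})$. Lemma 1, applied conditionally on the shape, verifies Assumption 1.

(b) Place a cube or a ball as above, so that all regions contain a fixed ball. Let $\psi$ be a nonzero smooth function supported in that ball, with $0\le\psi\le1$. Put $\beta_j=1_{\Omega_j}+\xi_j\psi$, with independent $\xi_j$ uniform on $[0,1]$. Since $\|\mathcal L\psi\|^2\le Cn^{1-2D}\le C/V$, Assumption 1 holds.

Reveal the regions. A sufficient statistic for $\xi$ is then $X\xi$ plus independent Gaussian noise of variance $\|\psi\|^{-2}\ge1/V$. So the informations $I_j$ about the $\xi_j$ sum to at most $\frac N2\log(1+JV)\le J/2$.

The Gaussian entropy bound gives $\mathrm E(\hat\xi_j-\xi_j)^2\ge e^{-2I_j}/(2\pi e)$ for every estimator. By Jensen's inequality, the average of these errors is at least $c$. Projecting $\hat\beta_j-1_{\Omega_j}$ onto $\psi$ and using $\|\psi\|^2\ge cV$ proves the claim. ∎

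### S6 Proof of Theorem 4

Constants may now depend on $N$.

(a) Fix $j$, and put $W_\phi=Z_\phi-\phi(\beta_j)X_j$. Given $\Phi$, the vector $W_\phi$ is independent of $(X_j,\beta_j)$. By Lemma 2 and $|\Phi|\le CV$,

$$\mathrm E\sum_\phi\|W_\phi\|^2\le C(J+J_0). \tag{10}$$

Note that $V\tau^2=\tau^{-(N-1)}=J_*$. Fix $\eta>0$, and work on the event $\|X_j\|\ge\eta$.

If $\|W_\phi\|\le\tau$, then the residual is at most $\tau$, and $|\hat b-\phi(\beta_j)|\le\tau/\eta\le\rho/4$ for large $n$. So condition (ii) can fail only if some template has $|\phi(\beta_j)|\ge3\rho/4$ and $\|W_\phi\|>\tau$. Given $\Phi$, these two events are independent, and the first has probability at most $C/V$. By Markov's inequality and (10), condition (ii) fails with probability at most

$$C(J+J_0)/(V\tau^2)=C(J+J_0)/J_*.$$

A selected template that violates (i) has $|\hat b-\phi(\beta_j)|>\rho/4$. Hence $\|W_\phi\|\ge\rho\eta/4$, and $W_\phi$ is within $\tau$ of the line spanned by $X_j$. That line is uniformly distributed and independent of $W_\phi$. Given $W_\phi$ of this size, the last event has probability at most $C(\tau/\eta)^{N-1}$. By Markov's inequality and (10), condition (i) fails with probability at most

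$$C\eta^{-2}(J+J_0)(\tau/\eta)^{N-1}=C\eta^{-N-1}(J+J_0)/J_*.$$

Both bounds tend to zero. Since $\mathrm P(\|X_j\|<\eta)\le C\eta^N$ and $\eta$ is arbitrary, Lemma 3 completes the proof.

(b) Let $\beta_j=a_j1_{\Omega_j}$, with independent randomly placed cubes as in S5, and independent $a_j$ uniform on $[1,2]$. Put $\mathcal Q(f)=\mathcal E(f)+\|f\|^2/V$. Let the $e_i$ be independent Gaussian images with density proportional to $\exp\{-V\mathcal Q(e)/(2J)\}$. Then $\mathrm E\,\mathcal Q(e_i)=J$, so $J_0\le J$. Shifting $e_i$ by $f$ has Kullback–Leibler divergence $V\mathcal Q(f)/(2J)$.

Fix a small $\eta>0$. Call $l\ne j$ a partner of $j$ if

$$X_l=\theta X_j+u\quad\text{for some }|\theta-1|\le\eta\text{ and }\|u\|\le\eta\min\{1,\sqrt{J/V}\}.$$

Given $X_j$ with $1\le\|X_j\|\le2$, the other covariates are partners independently, each with probability at least $c_\eta\min(1,J/V)^{(N-1)/2}$. Now

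$$J(J/V)^{(N-1)/2}=(J/J_*)^{(N+1)/2}\ge c_1^{(N+1)/2}.$$

So $j$ has a partner with probability bounded away from zero.

Condition on such an $X$, and replace $(\beta_j,\beta_l)$ by $(\theta\beta_l,\beta_j/\theta)$. This exchanges the two regions, and changes the law of the maps by at most $C\eta$ in total variation. It changes the mean of $y_i$ by $u_i(\beta_j/\theta-\beta_l)$. The resulting Kullback–Leibler divergence is at most $C\|u\|^2V/J\le C\eta^2$. By Pinsker's inequality, the laws of $(Y,\Omega_j)$ and $(Y,\Omega_l)$ are within $C\eta$ in total variation.

The triangle inequality now gives, for every estimator,

$$2\,\mathrm E(\mathrm{err}_j\mid X)\ge V^{-1}\mathrm E\,\big|(\Omega_j\triangle\Omega_l)\cap\mathcal S_V\big|-C\eta\ge c-C\eta.$$

Choose $\eta$ small, and average over $X$ and $j$. ∎

### S7 Proof of Corollary 5

For the lower bound, apply Theorem 3(a) with $\gamma=\infty$ and $\delta=C/n$. Since $J\le V^A$, the expected fraction of located maps is at most $o(1)+CNV/J$. So $N^*\ge cJ/V$, and clearly $N^*\ge1$.

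For the upper bound, note that $J_0\le Cn\le CV^{1/2}$. If $J\le V^{3/4}$, Theorem 4(a) applies with $N=8$, for which $J_*=V^{7/9}$.

If $J>V^{3/4}$, let $\mathcal G$ consist of the restrictions to the grid of the maps in $\mathcal F_\infty^0$, with heights rounded to multiples of $1/V$. These are outputs of threshold networks of bounded size with two hidden layers. Half-spaces cut out at most $(V+1)^{D+1}$ subsets of the grid, and the number of pieces is bounded, so $\log|\mathcal G|\le C\log V$. Theorem 1 applies with $\zeta=CV^{-1/4}$ as soon as $N\ge C_\eta(1+J/V)$.

By Lemma 2, for every template,

$$|\phi(\hat\beta_j)-\phi(\beta_j)|\le C\|\mathcal L(\hat\beta_j-\beta_j)\|.$$

On the event of Theorem 1, the right side is at most $\rho/4$ for all but a fraction $C\eta$ of the covariates. For these covariates, thresholding $\phi(\hat\beta_j)$ at $\rho/2$ gives a faithful set, and Lemma 3 locates $\beta_j$. Take $\eta$ small enough that $\eta+C\eta\le0.1$. ∎
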